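\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}[section]

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\renewcommand{\hat}{\widehat}

\title{On Greedy Selection of Experiments in Measurement-Constrained Regression: A Short Proof with the Sharp Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Wang, Yu and Singh on selecting $k$ distinct experiments for a linear regression in $p$ variables.
Their greedy method rounds the continuous A-optimal design within a factor of $1+\frac{p(p+1)}{2(k-p+1)}$ when the design points are in general position.
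We show that if the smallest weights are raised to a common level before each greedy removal, the objective never increases.
The proof is one application of the Sherman--Morrison formula.
It needs no optimality conditions, support bound or general position, and it gives the factor $1+\frac{p-1}{k-p+1}$ for every $k\ge p$, which is exactly the integrality gap.
The theorem for the unmodified algorithm follows from the case of equal weights and a dimension count.
\end{abstract}

\section{Introduction}

When responses are expensive, an experimenter with $n$ candidate settings may be able to run only $k$ of them.
Suppose the candidates are the rows $x_1,\dots,x_n$ of a matrix $X\in\R^{n\times p}$ of rank $p$, and that responses follow the linear model
$$
y=X\beta_0+\varepsilon,\qquad \varepsilon\sim\mathcal N_n(0,\sigma^2I_n).
$$
Ordinary least squares (OLS) on the rows in a set $S$ estimates $\beta_0$ with mean square error $\sigma^2F(S)$, where
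$$
F(S)=\tr\big[(X_S^\top X_S)^{-1}\big]
$$
is the \emph{A-optimality} criterion. The task is to make $F(S)$ small subject to $|S|\le k$.

\citet{wys} relax the indicator of $S$ to a vector of weights, solve the resulting convex program, and greedily remove rows from the support of the solution.
Their main theorem, restated as Theorem~\ref{thm:wys} below, says that for $k>p$ and rows in general position the remaining set $\hat S$ satisfies
\begin{equation}\label{eq:wys}
F(\hat S)\le\Big(1+\frac{p(p+1)}{2(k-p+1)}\Big)f_2^*,
\end{equation}
where $f_2^*$ is the value of the relaxation.
The proof bounds the size of the support through the Karush--Kuhn--Tucker (KKT) conditions, and then invokes a theorem of \citet{ab} on greedy removal.

That route discards the weights and keeps only their support. The analysis becomes shorter if the weights are kept.
We raise the smallest weights to a common level, just far enough to pay for the removal of one row, and repeat.
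A single lemma, proved in two displays, then gives
\begin{equation}\label{eq:sharp}
F(\hat S)\le\Big(1+\frac{p-1}{k-p+1}\Big)f_2^*=\frac{k}{k-p+1}\,f_2^*
\end{equation}
for every design pool and every $k\ge p$. This is stronger than \eqref{eq:wys}, and the size of the support plays no part in it.
On equal weights the procedure is ordinary greedy removal, so the same lemma also serves to prove \eqref{eq:wys} for the original algorithm.
All proofs are self-contained.

\section{Problem formulation and backgrounds}

We use the two selection models of \citet{wys}.

\begin{definition}[experiment selection]
Let $p\le k\le n$. A selection algorithm chooses at most $k$ rows of $X$, possibly at random, before seeing any response.
It observes one response for each choice, with independent $\mathcal N(0,\sigma^2)$ noise, and returns an estimate $\hat\beta$.
Algorithms in $\mathcal A_1(k)$ may choose a row repeatedly (\emph{with replacement}).
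Those in $\mathcal A_2(k)$ may not (\emph{without replacement}).
\end{definition}

The benchmark in model $b\in\{1,2\}$ is the minimax risk
$$
R_b=\inf_{\mathcal A_b(k)}\ \sup_{\beta_0\in\R^p}\E\|\hat\beta-\beta_0\|_2^2 .
$$
Table~\ref{tab:summary} lists approximation ratios relative to the continuous relaxation.
By Theorem~\ref{thm:minimax}, they also hold relative to $R_b$.

\begin{table}[ht]
\centering\small
\caption{Rounding guarantees for A-optimal design under the constraint $|S|\le k$.}
\label{tab:summary}
\vspace{0.1in}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|lll}
\hline
Source & Model & Ratio & Assumptions\\
\hline
\citet{ab} & without rep. & $\frac{n-p+1}{k-p+1}$ & $k\ge p$\\
\citet{wys} & without rep. & $1+\frac{p(p+1)}{2(k-p+1)}$ & $k>p$, general position\\
\citet{alsw} & without rep. & $1+\epsilon$ & $k=\Omega(p/\epsilon^2)$\\
\citet{nst} & without rep. & $1+\epsilon$ & $k=\Omega(\frac p\epsilon+\frac1{\epsilon^2}\log\frac1\epsilon)$\\
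\citet{lz} & without rep. & $1+\epsilon$ & $k\ge2p/\epsilon$, $\epsilon\le1/200$\\
\citet{nst,lwz} & with rep. & $\frac{k}{k-p+1}$ & $k\ge p$\\
Corollary~\ref{cor:sharp} & both & $\frac{k}{k-p+1}$ & $k\ge p$\\
\hline
\end{tabular}
\end{table}

\subsection{Related work}

Greedy removal was introduced by \citet{dhm}, and \citet[Theorem~3.1]{ab} proved its guarantee for all matrices of full rank.
\citet{dw} showed that volume sampling can be performed by repeatedly removing a row with probability proportional to one minus its leverage, and they computed the expected inverse covariance by the Sherman--Morrison formula.
Greedy removal is a derandomization of this process \citep[see][]{ko}.
Their calculation is the closest predecessor of our Lemma~\ref{lem:step}, which reduces to it when the weights are equal.

Several papers improve on \eqref{eq:wys} when $k/p$ is large.
\citet{alsw} use regret minimization.
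\citet{lz} combine it with randomized local search and martingale concentration to obtain the order $1+O(p/k)$.
\citet{nst} use proportional volume sampling.
They also obtain the ratio $p$ when $k=p$, and show that the integrality gap is at least $k/(k-p+1)$ in both models, with equality in the model with replacement.
\citet{lwz} give a short proof of that upper bound by interlacing polynomials, and leave open how to apply their method without replacement.
As stated, none of these results gives \eqref{eq:wys} for all $k>p$. To our knowledge, \eqref{eq:sharp} is new without replacement.

The device of raising small weights to a common threshold is borrowed from priority sampling and variance-optimal sampling for subset sums \citep{dlt,cdklt}.
There the threshold keeps a linear estimate unbiased. Here it is chosen to keep an inverse matrix from growing.

\subsection{Notations}

For $w\in\R^n$ let $\Sigma(w)=\sum_iw_ix_ix_i^\top$.
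For $w\ge0$ let $f(w)=\tr[\Sigma(w)^{-1}]$, with $f(w)=\infty$ if $\Sigma(w)$ is singular.
Thus $F(S)=f(\one_S)$, where $\one_S$ is the indicator of $S$.
We write $w_{\min}$ for the smallest \emph{positive} entry of $w$, and $w^{-j}$ for $w$ with its $j$th entry set to zero.
The relation $A\preceq B$ means that $B-A$ is positive semidefinite.
Since inversion reverses this order, for $a>0$ we have
\begin{equation}\label{eq:mono}
0\le w\le a\one_S\quad\Longrightarrow\quad F(S)\le a\,f(w).
\end{equation}

\section{Methods and main results}

This section states the algorithm and its guarantees. The proofs are in Sec.~\ref{sec:proofs}.

\subsection{Continuous optimization and minimax lower bounds}

The relaxations for the two models are
$$
f_1^*=\min\{f(\pi):\pi\ge0,\ \|\pi\|_1\le k\},\qquad
f_2^*=\min\{f(\pi):\pi\in[0,1]^n,\ \|\pi\|_1\le k\}.
$$
Both are convex programs with finite value, and $\pi^*$ denotes a minimizer.
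The following bound of \citet{wys} gives the rounding results their statistical meaning. It is not used in proving them.

\begin{theorem}\label{thm:minimax}
For $b\in\{1,2\}$, $R_b\ge\sigma^2f_b^*$.
\end{theorem}

\subsection{Greedy experiment selection: general weights}

Figure~\ref{alg:greedy} describes the procedure.
It has one parameter $c$, which is set to $k$ when rounding a feasible solution of the relaxation.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{input:} $X$, weights $\pi\in[0,1]^n$, target size $k\ge p$, parameter $c$.\\
\textbf{output:} a set $\hat S$ of at most $k$ rows.\\[3pt]
Start with $w=\pi$ and $S=\supp\pi$. While $|S|>k$:
\begin{enumerate}
\item \emph{Raise.} Find the level $t>w_{\min}$ at which $\sum_{i\in S}\max(w_i,t)=c+pt$.\\
Put $v_i=\max(w_i,t)$ for $i\in S$, and $v_i=0$ otherwise.
\item \emph{Remove.} Take any $j\in S$ that minimizes $f(v^{-j})$. Set $w=v^{-j}$ and delete $j$ from $S$.
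\end{enumerate}
Return $\hat S=S$.
\end{minipage}}
\caption{Greedy removal with a rising level.}
\label{alg:greedy}
\end{figure}

The level solves a piecewise linear equation, and all the values $f(v^{-j})$ are obtained by rank-one updates of one inverse.
The whole procedure therefore takes $O(n^2p^2)$ arithmetic operations.

The next lemma says how much added weight pays for a removal.
It is enough to add the weight $t$ of the removed row, plus $p-1$ times the rise of the level.

\begin{lemma}\label{lem:step}
Let $w\ge0$ have support $S$ and $f(w)<\infty$, and let $t>s=w_{\min}$.
Put $v_i=\max(w_i,t)$ for $i\in S$, and $v_i=0$ otherwise. If
\begin{equation}\label{eq:pay}
\|v\|_1-\|w\|_1\ \ge\ t+(p-1)(t-s),
\end{equation}
then $f(v^{-j})\le f(w)$ for some $j\in S$.
\end{lemma}

The surcharges $(p-1)(t-s)$ telescope, so their total is at most $p-1$ times the final level, however many rows are removed.
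This is why no bound on the support is needed.

\begin{theorem}\label{thm:round}
Let $k\ge p$, and let $\pi\in[0,1]^n$ satisfy $f(\pi)<\infty$ and $\|\pi\|_1\le c+(p-1)\pi_{\min}$.
Then the procedure in Figure~\ref{alg:greedy} is well defined, and its output satisfies
$$
F(\hat S)\le\max\Big\{1,\ \frac{c}{k-p+1}\Big\}\,f(\pi).
$$
\end{theorem}

Apply the theorem with $\pi=\pi^*$ and $c=k$.
In the model with replacement, first divide each weight $\pi_i^*$ equally among $\lceil\pi_i^*\rceil$ copies of $x_i$, which leaves at most $n+k$ rows.
Together with Theorem~\ref{thm:minimax}, this gives the following.

\begin{corollary}\label{cor:sharp}
For every $X$ of rank $p$, every $k\ge p$ and $b\in\{1,2\}$, OLS on the selected rows satisfies
$$
\E\|\hat\beta-\beta_0\|_2^2=\sigma^2F(\hat S)\le\frac{k}{k-p+1}\,\sigma^2f_b^*\le\frac{k}{k-p+1}\,R_b .
$$
In particular, the ratio is at most $1+\epsilon$ once $k\ge(p-1)(1+1/\epsilon)$.
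\end{corollary}

Theorem~\ref{thm:round} does not require $\pi$ to be optimal.
A feasible solution within a factor $1+\eta$ of the optimum costs only that additional factor.

\subsection{Greedy experiment selection: equal weights}

The algorithm of \citet{wys} starts from $S_0=\supp\pi^*$ in the model without replacement.
While $|S|>k$, it removes an index $j$ that minimizes $F(S\setminus\{j\})$.
This is Figure~\ref{alg:greedy} with input $\one_{S_0}$ and $c=|S_0|-p+1$: equal weights stay equal, and a common factor does not affect the choice of $j$.
Since $c$ now depends on $|S_0|$, this version needs their general position assumption, which we state without coordinates.

\begin{assumption}\label{asmp:gp}
For any $\frac{p(p+1)}2+1$ distinct indices $i$, the pairs $(x_ix_i^\top,1)$ are linearly independent.
\end{assumption}

\begin{theorem}[{\citealp[Sec.~3.4]{wys}}]\label{thm:wys}
Suppose that $k>p$ and that Assumption~\ref{asmp:gp} holds.
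Let $\pi^*$ be any optimal solution of the relaxation without replacement, and let $\hat S$ be obtained from $\supp\pi^*$ by unweighted greedy removal.
Then OLS on $\hat S$ satisfies\footnote{The square on the norm and the factor $\sigma^2$ on the right are missing from the display in the source, and are restored here.}
$$
\E\|\hat\beta-\beta_0\|_2^2=\sigma^2F(\hat S)\le\Big(1+\frac{p(p+1)}{2(k-p+1)}\Big)\sigma^2f_2^* .
$$
\end{theorem}

\subsection{Interpretable example: a sharp design}

The constant in Corollary~\ref{cor:sharp} cannot be lowered relative to $f_b^*$, as \citet{nst} showed with an example of the following kind.
Let the pool consist of $k$ copies of $e_1$ and the long vectors $Le_2,\dots,Le_p$, with $L$ large.
A nonsingular selection must use every long vector, so $F(S)\ge1/(k-p+1)$ in either model.
Now give each long vector the weight $1/L$, and spread the rest of the budget evenly over the copies of $e_1$. Then
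$$
f_b^*\le\frac1{k-(p-1)/L}+\frac{p-1}{L}\ \longrightarrow\ \frac1k\qquad(L\to\infty).
$$
Hence the integrality gap is exactly $k/(k-p+1)$ in both models.

\subsection{Extensions}

The proof of Lemma~\ref{lem:step} constructs a random index $j$ with $\E[\Sigma(v^{-j})^{-1}]\preceq\Sigma(w)^{-1}$.
Suppose this index is removed in step~2 in place of the greedy one, with $\|\pi\|_1\le k=c$.
Iterating conditional expectations, the final weights satisfy $\E[\Sigma(w)^{-1}]\preceq\Sigma(\pi)^{-1}$.
The bound $w\le\frac{k}{k-p+1}\one_{\hat S}$ in Sec.~\ref{sec:proof-round} does not depend on which indices are removed. Therefore
$$
\E\big[(X_{\hat S}^\top X_{\hat S})^{-1}\big]\preceq\frac{k}{k-p+1}\,\Sigma(\pi)^{-1}.
$$
So one random set of at most $k$ distinct rows matches $\pi$ within the same factor, in expectation, for every criterion $\tr[G(X_S^\top X_S)^{-1}]$ with $G\succeq0$.
The prediction error on a test design $Z$ is the case $G=Z^\top Z$.

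\section{Discussion}

We compare the results with the two families of methods in \citet{wys}.

\subsection{Sampling based method}

Their sampling algorithms have ratio $1+O(\epsilon)$ under a soft budget, and ratio $O(1)$ under a hard budget with $\epsilon$ constant.
With replacement they assume $p\log k/k=O(\epsilon^2)$.
Without replacement they assume $\|\Sigma_*^{-1}\|_2\,\kappa(\Sigma_*)\|X\|_\infty^2\log p=O(\epsilon^2)$, where $\Sigma_*=\Sigma(\pi^*)$, $\kappa$ is the condition number and $\|X\|_\infty=\max_i\|x_i\|_1$.
Since
$$
p=\sum_i\pi_i^*\,x_i^\top\Sigma_*^{-1}x_i\le k\,\|\Sigma_*^{-1}\|_2\|X\|_\infty^2,
$$
either assumption implies $p\log p\le C\epsilon^2k$ for a constant $C$.
The excess $\frac{p-1}{k-p+1}$ in \eqref{eq:sharp} vanishes if $p=1$.
Otherwise it is at most $2p/k\le2C\epsilon^2/\log2$ when $k\ge2p$, and at most $p-1\le e^{2C\epsilon^2}-1$ when $k<2p$.
For bounded $\epsilon$, Corollary~\ref{cor:sharp} thus achieves $1+O(\epsilon^2)$ in all these regimes, deterministically and under a hard budget.
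This recovers the ratios with a different algorithm. We do not reanalyze the samplers themselves or their spectral approximation properties.

\subsection{Greedy method}

\citet{wys} conjectured the ratio $1+O(p/(k-p))$, on numerical evidence that $\pi^*$ generally has $k+O(p)$ nonzero entries.
With the raising step, greedy removal attains this ratio whatever the support is.
We make no claim about the support conjecture, or about whether unweighted removal attains the same ratio.

\section{Proofs}\label{sec:proofs}

Secs.~\ref{sec:proof-step} and~\ref{sec:proof-round} together are a complete proof of \eqref{eq:sharp}.

\subsection{Proof of Lemma~\ref{lem:step}}\label{sec:proof-step}

Put $A=\Sigma(w)$, $B=\Sigma(v)$ and $M=B^{-1/2}AB^{-1/2}$.
Since $\frac st\,v\le w\le v$, the eigenvalues of $M$ lie in $[s/t,1]$. Let $\lambda$ be the largest of them.

Each index $i$ with $v_i>w_i$ has $v_i=t$, so its leverage $\ell_i=t\,x_i^\top B^{-1}x_i$ is at most $1$.
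Give it the mass $q_i=(v_i-w_i)(1-\ell_i)/t\ge0$. By \eqref{eq:pay}, the total mass is
$$
Q=\frac{\|v\|_1-\|w\|_1}{t}-\tr\big[B^{-1}(B-A)\big]\ \ge\ \tr M-(p-1)\frac st\ \ge\ \lambda\ >\ 0 .
$$
Draw $j$ with probability $q_j/Q$. Then $\ell_j<1$, so $\Sigma(v^{-j})=B-t\,x_jx_j^\top$ is invertible.
By the Sherman--Morrison formula,
\begin{align*}
\E\big[\Sigma(v^{-j})^{-1}\big]-B^{-1}
&=\frac1Q\sum_{i:\,q_i>0}q_i\,\frac{t\,B^{-1}x_ix_i^\top B^{-1}}{1-\ell_i}
\ \preceq\ \frac1\lambda\,B^{-1}(B-A)B^{-1}\\
&=B^{-1/2}\,\frac{I-M}{\lambda}\,B^{-1/2}
\ \preceq\ B^{-1/2}(M^{-1}-I)B^{-1/2}=A^{-1}-B^{-1}.
\end{align*}
The last inequality holds because $(1-\mu)/\lambda\le(1-\mu)/\mu$ for each eigenvalue $\mu$ of $M$.
Taking traces gives $\E f(v^{-j})\le f(w)$, so some $j$ has $f(v^{-j})\le f(w)$. \qed

\subsection{Proof of Theorem~\ref{thm:round}}\label{sec:proof-round}

We show that each round preserves the inequalities
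$$
f(w)\le f(\pi)\qquad\text{and}\qquad\|w\|_1\le c+(p-1)w_{\min},
$$
which hold at the start.
By the second of them, the convex function $t\mapsto\sum_{i\in S}\max(w_i,t)-c-pt$ is negative at $t=w_{\min}$.
It tends to infinity because $|S|>p$. So the level $t$ exists and is unique.

Subtracting the second inequality from $\|v\|_1=c+pt$ gives \eqref{eq:pay}.
By Lemma~\ref{lem:step}, the round does not increase $f$.
All positive entries of $v$ are at least $t$, so after the removal
\begin{equation}\label{eq:after}
\|w\|_1\le c+(p-1)t\qquad\text{and}\qquad w_{\min}\ge t .
\end{equation}
This restores the second inequality, and shows that the levels increase from round to round.

If no round is run, then $w=\pi\le\one_{\hat S}$. Otherwise let $t$ be the last level.
The $k$ surviving weights are $\max(\pi_i,t)$, and \eqref{eq:after} gives $kt\le c+(p-1)t$, that is, $t\le c/(k-p+1)$.
In both cases $w\le\max\{1,\frac{c}{k-p+1}\}\one_{\hat S}$, and \eqref{eq:mono} completes the proof. \qed

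\subsection{Proof of Theorem~\ref{thm:wys}}

We bound $|S_0|$ by a perturbation of the Carath\'eodory type familiar in optimal design \citep[Chapter~8]{puk}.
Let $J=\{i:0<\pi_i^*<1\}$, and suppose that $|J|>p(p+1)/2$.
By Assumption~\ref{asmp:gp}, the pairs $(x_ix_i^\top,1)$ with $i\in J$ span all pairs of a symmetric matrix and a real number.
So some $h$ supported on $J$ has $\Sigma(h)=\Sigma(\pi^*)$ and $\sum_ih_i=0$.
For small $\eta>0$, the vector $\pi^*+\eta h$ is feasible and has value $f_2^*/(1+\eta)$, a contradiction.
At most $k$ entries of $\pi^*$ equal $1$, so $|S_0|\le k+p(p+1)/2$.

By \eqref{eq:mono}, $F(S_0)\le f_2^*$. Theorem~\ref{thm:round} with $\pi=\one_{S_0}$ and $c=|S_0|-p+1$ now gives
$$
F(\hat S)\le\max\Big\{1,\frac{|S_0|-p+1}{k-p+1}\Big\}F(S_0)\le\Big(1+\frac{p(p+1)}{2(k-p+1)}\Big)f_2^*,
$$
as claimed. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}}

We use the standard comparison with a Bayes risk.
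Fix an algorithm in $\mathcal A_b(k)$, and let $N_i$ be the number of times it chooses row $i$.
Then $\bar\pi=\E N$ is feasible for the relaxation of model $b$.
For $\rho>0$, draw $\beta_0$ from $\mathcal N_p(0,\sigma^2\rho^{-1}I)$, independently of $N$.
Given $N$ and the responses, $\beta_0$ has covariance $\sigma^2(\Sigma(N)+\rho I)^{-1}$.
The worst-case risk is at least the Bayes risk, and the trace of the inverse is convex, so
$$
\sup_{\beta_0}\E\|\hat\beta-\beta_0\|_2^2\ \ge\ \sigma^2\,\E\tr\big[(\Sigma(N)+\rho I)^{-1}\big]\ \ge\ \sigma^2\tr\big[(\Sigma(\bar\pi)+\rho I)^{-1}\big].
$$
As $\rho\to0$, the right side tends to $\sigma^2f(\bar\pi)\ge\sigma^2f_b^*$. \qed

\end{document}
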